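# A Short Proof of Convergence for Gaussian Process Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian Process Ordinary Differential Equation (GPRODE) model of Padula, Girfoglio and Rozza forecasts a dynamical system by regressing its drift on one observed trajectory. Their main theorem states that the learned drift, three mean–variance models and a stochastic differential equation all converge to the true dynamics as the data become dense. We give a short proof of the whole theorem. One application of Pythagoras' theorem controls the drift error and the posterior variance together, and one scalar differential inequality then covers all four forecasts. Under the original hypotheses, the root-mean-square error is at most a constant times the fill distance. The same estimate also treats approximate derivatives and standard time integrators.

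## 1 Introduction

This note aims to establish the consistency of the GPRODE model [1] as directly as possible. The model replaces the unknown drift of an autonomous ordinary differential equation (ODE) by a Gaussian Process (GP) posterior. Uncertainty is propagated either by an ODE for the variance or by a stochastic differential equation (SDE). The main result on the model, [1, Theorem 2], says that each of these forecasts converges to the true trajectory on a fixed horizon.

The proof in [1] is organised in stages. Two imported kernel estimates give uniform convergence of the posterior mean and variance on the trajectory. Four propositions then transfer this convergence to random variables, to the mean equation, to the variance equation and to the SDE, using two Grönwall arguments and a separation of variables. The propositions on the mean equation and the SDE also assume a Lipschitz bound on the posterior means that is uniform in the sample size. That bound is not verified there.

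Several earlier works contain related ideas. The description of GP regression as an orthogonal projection is classical [2, 3], and Lederer, Umlauft and Hirche [4] bound the posterior variance using nearby training points. Lahouel et al. [5, Lemma 1] obtain Lipschitz vector fields from a Lipschitz feature map, while Curi, Berkenkamp and Krause [6, Appendix G] show that the posterior standard deviation is Lipschitz in the kernel metric. Our kernel estimate is a close relative of these last two results. Grönwall arguments for learned dynamics appear in [5, 7], and Itô's formula is applied to a quadratic tracking error in learning-based control in [8].

The tools used here are therefore known. The simplification comes from two choices. First, we compare the posterior at the *forecast* state directly with the drift at the *true* state. The drift error and the standard deviation are then controlled by the two legs of one right triangle. Second, we track only the total mean-square error, which obeys the same inequality for every forecast. These choices remove the uniform convergence stage, the imported error estimates, the uniform Lipschitz hypothesis and the four transfer propositions.

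Section 2 recalls the model, Section 3 contains the proofs, and Section 4 concludes. Table 1 collects the notation.

**Table 1: Notation.**

| Symbol | Description |
|---|---|
| *Data and dynamics* | |
| $X(t)\in\mathbb R^m$, $f$ | True trajectory and drift |
| $B$, $B_N$, $h_N$ | Closure of the trajectory, training states, fill distance |
| $M$, $x(t)=X(t_N+t)$ | Prediction horizon, trajectory to be predicted |
| *Gaussian process and kernel* | |
| $K$, $\mathcal H$ | Matérn kernel, its reproducing kernel Hilbert space on $\mathbb R^m$ |
| $g_N$ | Field supplying the training derivatives |
| $\mu_N$, $\sigma_N$, $b_N$ | Posterior mean, posterior standard deviation, diffusion coefficient |
| *Forecasts* | |
| $E_N$, $V_N$, $Y_N$ | Predicted mean, predicted variance, random forecast |

## 2 Methodology

### 2.1 GPRODE model

Let $\dot X=f(X)$ in $\mathbb R^m$, and write $|\cdot|$ for the Euclidean norm. The training states $B_N=\{X(t_1),\dots,X(t_N)\}$ are observed at times $0\le t_1<\dots<t_N$. The times may depend on $N$, and states may repeat. The kernel is
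$$
K(x,y)=k(|x-y|),\qquad k(d)=(1+d)e^{-d}.
$$

The training derivatives are the values on $B_N$ of a field $g_N$. For exact derivatives $g_N=f$, and for a finite-difference operator $\Psi_N$ we take $g_N=\Psi_N[f]$. With $^+$ denoting the pseudoinverse, the posterior mean and variance are
$$
\begin{aligned}
\mu_N(y)&=K(y,B_N)K(B_N,B_N)^+g_N(B_N),\\
\sigma_N(y)^2&=K(y,y)-K(y,B_N)K(B_N,B_N)^+K(B_N,y).
\end{aligned}\tag{1}
$$
The learned drift is $f_N(y)\sim\mathcal N(\mu_N(y),\sigma_N(y)^2I_m)$. Since $0\le\sigma_N\le1$, the diffusion coefficient of [1] reduces to
$$
b_N=\frac{2\sigma_N^2}{1+\sigma_N^2}\le\sigma_N .
$$

We measure forecast time from $t_N$, so the target is $x(t)=X(t_N+t)$ for $t\in[0,M]$. The three **mean–variance models** solve
$$
\dot E_N=\mu_N(E_N),\qquad E_N(0)=x(0),\qquad V_N(0)=0,
$$
together with one of
$$
\dot V_N=\sigma_N(E_N)^2,\qquad
\dot V_N=b_N(E_N)^2,\qquad
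\dot V_N=b_N(E_N)^2\,\gamma\!\left(1-V_N/\bar V_N\right).\tag{2}
$$
Here $\gamma(r)=r/(r+0.001)$, and the thresholds $\bar V_N>0$ are arbitrary. The forecast $Y_N(t)$ is any random vector with mean $E_N(t)$ and covariance $V_N(t)I_m$.

In the **SDE model**, driven by a standard Brownian motion $W$ in $\mathbb R^m$, the forecast solves
$$
dY_N=\mu_N(Y_N)\,dt+b_N(Y_N)\,dW,\qquad Y_N(0)=x(0).\tag{3}
$$

### 2.2 Function spaces and well-posedness

Let $s=(m+3)/2$. The Fourier transform of $k(|\cdot|)$ is a positive multiple of $(1+|\xi|^2)^{-s}$, so $\mathcal H=H^s(\mathbb R^m)$ with equivalent norms [2, Corollary 10.13]. A bounded convex open set $U$ is a Lipschitz domain, and therefore has a bounded extension operator $H^s(U)\to H^s(\mathbb R^m)$ [9]. We identify each $g\in H^s(U,\mathbb R^m)$ with its extension, so that
$$
\|g\|_{\mathcal H}:=\Big(\sum_{j=1}^m\|g_j\|_{\mathcal H}^2\Big)^{1/2}\le C_U\|g\|_{H^s(U)}.\tag{4}
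$$
As in [1], this identification serves only to place the drift in the kernel's Hilbert space.

For fixed $N$, the functions $\mu_N$, $\sigma_N^2$ and $b_N$ are bounded and Lipschitz on $\mathbb R^m$, because each $K(\cdot,z)$ is. Hence $E_N$ exists on $[0,M]$, and (3) has a unique strong solution with bounded second moments on $[0,M]$ [10, Section 5.2].

The right-hand side of the last equation in (2) is smooth in $V_N$ near $[0,\bar V_N]$, nonnegative on that interval, and zero at $\bar V_N$. Its solution therefore stays in $[0,\bar V_N]$, where the factor $\gamma$ lies in $[0,1]$. Thus all three mean–variance models satisfy
$$
0\le\dot V_N\le\sigma_N(E_N)^2.\tag{5}
$$

## 3 Theoretical Analysis of GPRODE

### 3.1 Proof of convergence: exact derivative

We work under the two hypotheses of [1, Theorem 2].

**Assumption 1.** The set $B=\overline{\{X(t):t>0\}}$ is compact and lies in a bounded convex open set $U$, and $f\in H_0^{(m+5)/2}(U,\mathbb R^m)$.

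**Assumption 2.** The fill distance $h_N=\max_{x\in B}\min_{z\in B_N}|x-z|$ tends to $0$.

It costs nothing to allow any $g_N\in H^s(U,\mathbb R^m)$ from the start. Let
$$
R\ge\max\{m,\|g_N\|_{\mathcal H}\},\qquad
\varepsilon_N=\max_B|g_N-f|,\qquad
\delta_N=2h_N+\varepsilon_N .
$$
For exact derivatives, $\delta_N=2h_N$ and we take $R=\max\{m,\|f\|_{\mathcal H}\}$, which is finite by (4) and independent of $N$.

**Proposition 1.** *Under Assumption 1, for all $x\in B$ and $y\in\mathbb R^m$,*
$$
|\mu_N(y)-f(x)|^2+R^2\sigma_N(y)^2\le R^2\big(|y-x|+\delta_N\big)^2.\tag{6}
$$

*Proof.* Write $K_y=K(\cdot,y)$, and let $\|\cdot\|$ be the norm of $\mathcal H$. Since $k(0)=1$ and $k'(d)=-de^{-d}\ge-d$,
$$
\|K_y-K_z\|^2=2-2k(|y-z|)\le|y-z|^2\qquad(y,z\in\mathbb R^m).\tag{7}
$$

Define $G:\mathcal H\to\mathbb R^m$ by $Gv=(\langle g_{N,j},v\rangle)_{j=1}^m$. Then $GK_y=g_N(y)$ and $|Gv|\le R\|v\|$. Define $S:\mathbb R^N\to\mathcal H$ by $Sa=\sum_ia_iK_{X(t_i)}$. Then $S^*v=v(B_N)$ and $S^*S=K(B_N,B_N)$, and $P=S(S^*S)^+S^*$ is the orthogonal projection onto the range of $S$. So (1) reads
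$$
\mu_N(y)=GPK_y,\qquad \sigma_N(y)=\|K_y-PK_y\|.\tag{8}
$$

Choose $z\in B_N$ with $|x-z|\le h_N$. The vector $PK_y-K_z$ lies in the range of $P$, so it is orthogonal to $K_y-PK_y$. By Pythagoras' theorem and (7),
$$
\begin{aligned}
|\mu_N(y)-g_N(z)|^2+R^2\sigma_N(y)^2
&\le R^2\big(\|PK_y-K_z\|^2+\|K_y-PK_y\|^2\big)\\
&=R^2\|K_y-K_z\|^2\le R^2|y-z|^2 .
\end{aligned}
$$
Also $|g_N(z)-f(x)|\le|G(K_z-K_x)|+\varepsilon_N\le Rh_N+\varepsilon_N$. By the triangle inequality in $\mathbb R^{m+1}$ and $R\ge1$, the vector $\big(\mu_N(y)-f(x),\,R\sigma_N(y)\big)$ has length at most
$$
R|y-z|+Rh_N+\varepsilon_N\le R\big(|y-x|+\delta_N\big).\qquad\square
$$

The point $y$ in (6) is unrestricted, so the estimate remains valid if a forecast leaves $U$. We can now prove the main theorem.

**Theorem 1.** *Under Assumption 1, the following bounds hold for every $N$.*

1. *The learned drift satisfies*
$$\sup_{x\in B}\mathbb E|f_N(x)-f(x)|^2\le R^2\delta_N^2.$$
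2. *For each of the three mean–variance models (2), and for the SDE model (3),*
$$
\sup_{t\in[0,M]}\mathbb E|Y_N(t)-X(t_N+t)|^2\le\big(e^{3RM}-1\big)\delta_N^2 .
$$

*In particular, for exact derivatives and under Assumption 2, these errors are $O(h_N^2)$ and tend to $0$. The corresponding mean absolute errors are $O(h_N)$.*

*Proof.* Since $\mathbb E|f_N(x)-f(x)|^2=|\mu_N(x)-f(x)|^2+m\sigma_N(x)^2$ and $m\le R^2$, point 1 is (6) with $y=x$.

For point 2, put $u(t)=\mathbb E|Y_N(t)-x(t)|^2$. Let $Z=E_N$ in a mean–variance model and $Z=Y_N$ in the SDE model. In both cases
$$
\mathbb E|Z-x|^2\le u,\qquad
\dot u\le\mathbb E\Big[2(Z-x)\cdot\big(\mu_N(Z)-f(x)\big)+m\,\sigma_N(Z)^2\Big].\tag{9}
$$
For a mean–variance model, this follows from $u=|E_N-x|^2+mV_N$ and (5). For the SDE, it follows from Itô's formula [10, Theorem 4.2.1] applied to $|Y_N-x|^2$, together with $b_N\le\sigma_N$. The stochastic integral has mean zero because $b_N$ is bounded and $Y_N$ has bounded second moments.

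Now use $2p\cdot q\le R|p|^2+|q|^2/R$ and $m\le R$ in (9), and then apply (6) at $x(t)\in B$:
$$
\begin{aligned}
\dot u&\le\mathbb E\Big[R|Z-x|^2+\tfrac1R\big(|\mu_N(Z)-f(x)|^2+R^2\sigma_N(Z)^2\big)\Big]\\
&\le R\,\mathbb E\Big[|Z-x|^2+\big(|Z-x|+\delta_N\big)^2\Big]
\le3R\,(u+\delta_N^2).
\end{aligned}
$$
Thus $e^{-3Rt}(u(t)+\delta_N^2)$ is nonincreasing. Since $u(0)=0$, point 2 follows. The final assertions follow from $\delta_N=2h_N$ and the Cauchy–Schwarz inequality. $\square$

Theorem 1 contains all three assertions of [1, Theorem 2]. Point 1 gives the first, and point 2 gives the second and third. Each now holds uniformly, in mean square and with a rate. The proof uses only $f\in H^{(m+3)/2}(U,\mathbb R^m)$, one derivative fewer than Assumption 1 provides.

Two details of the statement in [1] need interpretation. In its second assertion, the displayed mean $E_N-X$ is that of the forecast error. Its first assertion does not name the evaluation points. Its proof works on $B$, as ours does, and no larger set is possible. Indeed, for $y\notin B$ choose $\varphi\in C_c^\infty(\mathbb R^m)$ vanishing on $B$ with $\varphi(y)=1$. Then $P\varphi=0$, so
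$$
1=\langle\varphi,K_y-PK_y\rangle\le\|\varphi\|\,\sigma_N(y)
$$
for every $N$, and the Gaussian vector $f_N(y)$ cannot converge to a constant.

### 3.2 Proof of convergence: numerical approximation

The proof of the main theorem is complete. This subsection shows that the same estimate handles the two numerical approximations considered in [1]. We begin with estimated derivatives.

**Assumption 3.** The fields $g_N=\Psi_N[f]$ form a bounded sequence in $H^s(U,\mathbb R^m)$, and $\varepsilon_N\to0$.

This follows from Assumptions 3 and 4 of [1], which require $\Psi_N[f]\to f$ both uniformly and in a Sobolev norm of order at least $s$. The next result therefore contains [1, Theorem 3].

**Theorem 2.** *Under Assumptions 1–3, $\mu_N\to f$ uniformly on $B$, and the mean-square errors in Theorem 1 are $O\big((h_N+\varepsilon_N)^2\big)$ and tend to $0$.*

*Proof.* By (4), one value of $R$ serves for all $N$. Apply Theorem 1, and (6) with $y=x$. $\square$

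We turn to time integration. In [1, Theorem 4], a solver is specified by an error bound for fields in $H_0^{(m+5)/2}(U)$. The learned field need not belong to that space, so we do not use that abstract formulation. We use instead a concrete condition that covers the Runge–Kutta and Adams–Bashforth methods named there. To keep numerical stages away from the pole of $\gamma$, we set $\gamma_+(r)=\gamma(\max\{r,0\})$. This does not change the solution of (2).

**Definition 1.** A scheme with step $\tau$, started from $(E^0,V^0)=(x(0),0)$, is *admissible with constant $c$* if each step has the form
$$
\begin{aligned}
E^{n+1}&=E^n+\tau\sum_iw_{n,i}\,\mu_N(E^{n,i}),\\
V^{n+1}&=V^n+\tau\sum_iw_{n,i}\,b_N(E^{n,i})^2\,\gamma_+\!\big(1-V^{n,i}/\bar V_N\big),
\end{aligned}
$$
where the weights and the stages $(E^{n,i},V^{n,i})$ satisfy
$$
\sum_iw_{n,i}=1,\qquad\sum_i|w_{n,i}|\le c,\qquad|E^{n,i}-E^n|\le c\,\tau\sup|\mu_N| .
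$$

Every consistent Runge–Kutta method is admissible, since its stages are $E^{n,i}=E^n+\tau\sum_ja_{ij}\mu_N(E^{n,j})$. So is an Adams–Bashforth method started by such a method, since its stages are a fixed number of the most recent iterates. In both cases $c$ depends only on the method.

**Theorem 3.** *Let Assumption 1 hold, let the scheme be admissible with constant $c$, and put $\eta=\delta_N+\tau\,(cR+\max_B|f|)$. Whenever $n\tau\le M$,*
$$
|E^n-x(n\tau)|\le e^{cRM}\eta,\qquad|V^n|\le cMe^{2cRM}\eta^2 .
$$
*Under Assumptions 1–3, with $c$ fixed, both bounds tend to $0$ as $N\to\infty$ and $\tau\to0$. So does the mean-square error of a forecast with law $\mathcal N(E^n,\max\{V^n,0\}I_m)$.*

*Proof.* Put $d_n=|E^n-x(n\tau)|$. By (8) and $\|K_y\|=1$, we have $\sup|\mu_N|\le R$. Hence $|E^{n,i}-x(t)|+\delta_N\le d_n+\eta$ for $t\in[n\tau,(n+1)\tau]$, and (6) gives
$$
|\mu_N(E^{n,i})-f(x(t))|\le R(d_n+\eta),\qquad\sigma_N(E^{n,i})\le d_n+\eta .\tag{10}
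$$
Since the weights sum to $1$,
$$
d_{n+1}\le d_n+\sum_i|w_{n,i}|\int_{n\tau}^{(n+1)\tau}|\mu_N(E^{n,i})-f(x(t))|\,dt\le d_n+cR\tau(d_n+\eta).
$$
As $d_0=0$, we obtain $d_n+\eta\le(1+cR\tau)^n\eta\le e^{cRM}\eta$.

By (10), $b_N\le\sigma_N$ and $0\le\gamma_+\le1$, each step changes $V^n$ by at most $c\tau e^{2cRM}\eta^2$. Summing gives the second bound. Finally, the mean-square error of the Gaussian forecast is at most $d_n^2+m|V^n|$. $\square$

For the Runge–Kutta and Adams–Bashforth methods above, $|V^{n,i}-V^n|=O(\tau)$, so the variance stages also tend to $0$ uniformly. If $\inf_N\bar V_N>0$, the truncation of $\gamma$ is therefore inactive for large $N$ and small $\tau$.

## 4 Conclusion

The main convergence theorem for GPRODE follows from the geometric estimate (6) and the single inequality $\dot u\le3R(u+\delta_N^2)$. The argument treats the three mean–variance models and the SDE together, gives an explicit rate, and applies unchanged to estimated derivatives. We have not tried to optimise the rate or the constant, which grows exponentially with the horizon.
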